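# Inner/Outer Factorization of SISO Time-Delay Systems under Changes of the Numerator Delays and Smoothness of Their Optimal H-Infinity Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal H-infinity performance of a single-input-single-output (SISO) time-delay system is computed from its inner/outer factorization. We ask how smoothly it depends on the delays. We treat the mixed sensitivity problem with rational weights, a fixed denominator with finitely many unstable poles, and independent numerator delays. We make a mild assumption on imaginary roots and work where the performance exceeds the level imposed by single frequencies. There the performance is locally Hölder continuous, with explicit moduli that are attained. Apart from a borderline case, the leading coefficients of the numerator decide its smoothness. If the first or the last one outweighs all the others together, the performance is real analytic on a dense open set. Otherwise it is infinitely differentiable on no open set. If an interior term dominates and has terms of the same degree on both sides, then, within a dense open set, the performance has a corner at every commensurate delay vector and is differentiable at every rationally independent one. At these corners a detuning of the delays acts as a dead time, which we compute.

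## 1. Introduction

The optimal $H^\infty$ performance $\gamma_{opt}$ measures the best compromise between tracking and robustness that feedback can reach. When a plant has several delays, such as transport times along parallel paths, one needs to know how this number reacts if they are misestimated or tuned. Three groups of results bear on this.

1. *Computation for fixed delays.* The method of [1, 2] obtains $\gamma_{opt}$ from an inner/outer factorization of the plant. Closed-form factors are given in [3, 4] when the numerator or its conjugate has finitely many unstable roots. These are the cases $C_1$ and $C_2$ of Gumussoy [4], who names the delay sensitivity of the factorization as a direction for further work.
2. *Sensitivity of a given system.* The roots of neutral systems are sensitive to arbitrarily small delay changes [5, 6]. The consequences for computing and optimizing system norms are studied in [7, 8]. These works do not treat the infimum over all controllers.
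3. *Continuity in function spaces.* Well-posedness of $H^\infty$ problems is studied in [9], and continuity of spectral factorization in [10]. Such results do not decide differentiability. A delay change $\delta$ rotates a term by $\omega\delta$, so the formally differentiated integral for the outer factor need not converge absolutely.

In this paper we ask: **for which plants is $\gamma_{opt}$ a smooth function of the delays?** We know of no earlier treatment of this question.

Let the numerator be $\sum_{i=1}^v q_i(s)e^{-h_is}$, and let $p_i$ be the coefficient in $q_i$ of the highest power of $s$ occurring in the numerator. A term is *dominant* if its $|p_i|$ exceeds the sum of the others. The delays $h_i$ vary independently and the denominator is fixed. Under Assumptions 1–3, on the set $\mathcal O$ of Definition 2, and outside the borderline case $2\max|p_i|=\sum|p_i|$, we prove the following.

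| Dominant term | Behavior of $\gamma_{opt}$ |
|---|---|
| first or last | real analytic on a dense open set |
| interior | $C^\infty$ on no open set; on a dense open set, its exact order of smoothness is given by integer relations among the delays |
| none | not differentiable at a dense set of points |

The first row consists of the delay-robust forms of $C_1$ and $C_2$. So these two classes, introduced for the sake of closed formulas, also mark the limit of smooth dependence. In all cases, including the borderline one, we prove a local modulus of continuity $t$, $t\log(1/t)$ or $t^{1/\mu}$, according to a root multiplicity $\mu$. We show that none of these can be improved in general.

The closest analogue we know is in number theory. The function $\lambda\mapsto\int_0^\infty\{t\}\{\lambda t\}t^{-2}dt$ is not differentiable at any rational point [11, 12]. Expansions of logarithmic integrals over integer relations are also familiar from Mahler measures [13]. From control theory we borrow outer factor absorption [14] and the triangular substitution behind finite impulse response (FIR) controllers [15, 16].

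Section 2 fixes the setting. Section 3 analyzes the factorization, and Section 4 transfers the results to $\gamma_{opt}$. Examples and open cases follow in Sections 5 and 6.

### Notations

- $j$ is the imaginary unit, and $F^\sim(s)=F(-s)$.
- $H^2$ and $H^\infty$ are the Hardy spaces of the right half-plane.
- $H^\infty(D)$ is the space of bounded analytic functions on $D$, regarded as a real Banach space with norm $\|\cdot\|_D$.
- $C^{\rho,1}$ is the class of functions whose $\rho$-th derivative is locally Lipschitz.
- $\mathbf 1=(1,\dots,1)$, and $c,C$ are positive constants that may change from line to line.

## 2. Definitions and assumptions

We consider the plants
$$P(s;h)=\frac{q(s;h)}{q_d(s)},\qquad q(s;h)=\sum_{i=1}^v q_i(s)e^{-h_is},\qquad 0<h_1<\dots<h_v,$$
where $v\ge2$ and the $q_i$ are nonzero real polynomials. Let $n=\max\deg q_i$, and let $p_i$ be the coefficient of $s^n$ in $q_i$.

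A controller $K$ stabilizes $P$ if $S=(1+PK)^{-1}$, $PS$ and $KS$ belong to $H^\infty$. With $T=1-S$,
$$\gamma_{opt}(h)=\inf_{K\text{ stabilizing}}\left\|\begin{bmatrix}W_1(1-T)\\W_2T\end{bmatrix}\right\|_\infty .\tag{1}$$
We call the norm in (1) the *cost* of $T$. The following assumptions hold throughout.

**Assumption 1.** $q_d=(s+1)^{n_d}m_dU_d$, where $n_d\ge n$, $m_d$ is a real rational inner function, and $U_d$ is real with $U_d^{\pm1}\in H^\infty$.

**Assumption 2.** The $q_i$ have no common imaginary root, and $\sum q_i(0)\neq0$.

**Assumption 3.** $W_1$ and $W_2$ are real rational functions with no finite poles in $\operatorname{Re}s\ge0$. The weight $W_1$ is proper, and $|W_1|^2+|W_2|^2$ is bounded away from zero on the imaginary axis.

Let $G$ be the real rational outer function with $|G|^2=|W_1|^2+|W_2|^2$ on the axis. Put $W_0=W_1W_2/G$ and $R=W_1W_1^\sim/G^\sim$. Both are bounded on the axis, where
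$$|W_1(1-T)|^2+|W_2T|^2=|GT-R|^2+|W_0|^2,\qquad |R|^2+|W_0|^2=|W_1|^2.\tag{2}$$

**Definition 1.** The term $r$ is *dominant* if $|p_r|>\sum_{i\ne r}|p_i|$. The numerator is *balanced* if $2\max|p_i|<\sum|p_i|$, and *borderline* if equality holds.

If the first term is dominant, $q$ has finitely many unstable roots for every $h$. If the last term is dominant, the same is true of the conjugate $-q(-s)e^{-h_vs}$.

**Definition 2.** Let
$$\gamma_{low}(h)=\max\Big\{\|W_0\|_\infty,\ |W_1(\infty)|,\ \sup_{q(j\omega;h)=0}|W_1(j\omega)|\Big\}.$$
The set $\mathcal O$ consists of those $h$ for which $q(\cdot;h)$ does not vanish at the zeros of $m_d$ and $\gamma_{opt}(h)>\gamma_{low}(h)$.

Here $|W_0|$ is the least possible cost at a single frequency, and $|W_1|$ is the cost where $T=0$. The function $\gamma_{low}$ is upper semicontinuous, because $\{\omega:|W_1(j\omega)|\ge\gamma\}$ is compact for $\gamma>|W_1(\infty)|$.

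Suppose $P(\cdot;h)$ has an unstable pole $a$ and no unstable cancellation. Then $h+\tau\mathbf 1\in\mathcal O$ for all large $\tau$, since $T(a)=1$ forces $\|T\|_\infty\ge e^{\tau\operatorname{Re}a}$.

**Definition 3.** The *limit functions* at $h$ are $\xi\mapsto\sum p_i\zeta_ie^{-jh_i\xi}$ with $|\zeta_i|=1$. Let $\mu(h)$ be the largest multiplicity of a real zero of $q(j\xi;h)$ or of a limit function, with $\mu(h)=0$ if there is no such zero. Put
$$\varpi_0(t)=t,\qquad \varpi_1(t)=t\log(1/t),\qquad \varpi_\mu(t)=t^{1/\mu}\quad(\mu\ge2).$$

By the Vandermonde determinant, zeros of limit functions have multiplicity at most $v-1$. By Hurwitz's theorem, so do all large imaginary roots of $q$. Hence $\mu(h)$ is finite. It is zero exactly when there is a dominant term and $q$ has no imaginary root.

The inner/outer factorization of the numerator is $q=me^{\psi}$, where $m$ is inner and
$$\psi(s;h)=\frac1\pi\int_{-\infty}^{\infty}\frac{s}{s^2+\omega^2}\log|q(j\omega;h)|\,d\omega .\tag{3}$$
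Since $q$ is entire, $m$ continues analytically across the imaginary axis. We write $m(h)$ and $\psi(h)$ for these functions of $s$. Note that $m(h+\tau\mathbf 1)=e^{-\tau s}m(h)$.

**Definition 4.** A *test set* for $h^0$ is a finite union $D$ of open discs. Each disc either has its closure in $\operatorname{Re}s>0$, or is centered on the axis and has no root of $q(\cdot;h^0)$ in its closure.

Insert in (3) an even cutoff that equals $1$ near $\{\omega:j\omega\in\overline D\}$ and whose compact support contains no zero of $q(j\omega;h^0)$. We call the result a *root-free part* of $\psi$. It is real analytic in $h$ near $h^0$, with values in $H^\infty(D)$. Indeed, $\log|q|=\frac12\log(qq^\sim)$ on the axis, so the path can be pushed to the left around each disc. The remaining part of (3) is analytic on $D$ as it stands. Thus $\psi(h),m(h)\in H^\infty(D)$ for $h$ near $h^0$.

## 3. Dependence of the Inner/Outer Factorization on the Delays

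We first note that imaginary roots are exceptional.

**Lemma 1.** *Suppose $v\ge3$ or there is a dominant term. Then the set of $h$ for which $q$ has an imaginary root has measure zero. In particular, for each $\Omega$, the set of $h$ with a root in $[-j\Omega,j\Omega]$ is closed and nowhere dense.*

*Proof.* By Assumption 2, $\omega=0$ gives no root, and for fixed $\omega\ne0$ the analytic function $h\mapsto q(j\omega;h)$ is not identically zero. So we may discard finitely many frequencies. This settles $v=2$, where a root requires $|q_1(j\omega)|=|q_2(j\omega)|$.

For $v\ge3$, discard the frequencies at which some term $w_i=q_i(j\omega)e^{-jh_i\omega}$ vanishes. Where two terms are linearly independent over $\mathbb R$, the equation $q=0$ defines a manifold of codimension two in $(\omega,h)$. Elsewhere $w_2/w_1$ and $w_3/w_1$ are real, which also defines a manifold of codimension two. These manifolds have dimension $v-1$, so their projections to $h$ have measure zero. ∎

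The next lemma isolates the effect of roots near the axis. Let $\mathcal E=H^\infty(\{|\xi|<2\})$. For $\varphi\in C^2$ supported in $[-1,1]$, put $\Lambda(f)=\int\varphi\log|f|\,d\xi$.

**Lemma 2.** *Let $0\ne f_0\in\mathcal E$. For $f$ near $f_0$, let $z_\nu$ be the zeros of $f$ that come from the zeros of $f_0$ in $[-1,1]$. Then*
$$\Lambda(f)=\pi\sum_\nu\varphi(\operatorname{Re}z_\nu)|\operatorname{Im}z_\nu|+\sum_\nu V(z_\nu)+\Lambda_0(f),\tag{4}$$
*where $V$ is $C^{1,1}$ and $\Lambda_0$ is $C^2$, with norms at most $C\|\varphi\|_{C^2}$. The neighborhood and $C$ depend only on $f_0$.*

*Let $\mathcal F\subset\mathcal E\setminus\{0\}$ be compact, and let all zeros of its members in $[-1,1]$ have multiplicity at most $\mu$, where $\mu\ge1$. Then for $f,g$ in a neighborhood of $\mathcal F$,*
$$|\Lambda(f)-\Lambda(g)|\le C\|\varphi\|_{C^2}\min(1,\|f-g\|)^{1/\mu}.\tag{5}$$

*Proof.* Write $f=u\prod(\xi-z_\nu)$. The monic polynomial of each cluster of zeros depends analytically on $f$. So does $u$, which has no zero on $[-1,1]$. Put $\Lambda_0(f)=\Lambda(u)$.

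The potential $\Phi(x+jy)=\int\varphi(\xi)\log|\xi-x-jy|\,d\xi$ is even in $y$ and harmonic for $y>0$. Its $x$-derivatives fall on $\varphi$, and $\partial_y\Phi$ is $\pi$ times the Poisson integral of $\varphi$. Hence $\Phi$ is $C^2$ up to $y=0$, with normal derivative $\pi\varphi$. Therefore $V=\Phi-\pi\varphi(x)|y|$ is $C^{1,1}$, which gives (4).

The roots of monic polynomials of degree at most $\mu$, suitably matched, are locally Hölder continuous in the coefficients with exponent $1/\mu$. This gives (5) near each $f_0\in\mathcal F$. A finite cover, on which $\Lambda$ is bounded, completes the proof. ∎

Now let the term $r$ be dominant. For $i\ne r$ write
$$a_i(s)=-q_i(s)/q_r(s)=\alpha_is^{-d_i}(1+O(1/s)),\qquad \alpha_i\ne0,\quad d_i\ge0 .$$
For a nonzero vector $k=(k_i)_{i\ne r}$ of nonnegative integers we use multi-index notation, and put
$$c_k=\frac{(|k|-1)!}{k!},\qquad \rho(k)=\sum k_id_i,\qquad \langle k,h\rangle=\sum k_i(h_i-h_r).$$
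We call $k$ a *resonance* of $h$ of *order* $\rho(k)$ if $\langle k,h\rangle=0$.

**Lemma 3.** *Let the term $r$ be dominant, let $q(\cdot;h^0)$ have no imaginary root, and let $D$ be a test set. Near $h^0$,*
$$\psi(h)=\psi_0(h)-\sum_kc_kI_k(\langle k,h\rangle),\tag{6}$$
*where $\psi_0$ is real analytic. Each $I_k(t)$ agrees for $\pm t\ge0$ with an entire $H^\infty(D)$-valued function $I_k^\pm(t)$. There are $\Omega>0$ and $b_i>0$ with $\sum b_i<1$ such that*
$$\|\partial_t^\nu I_k^\pm(t)\|_D\le C\Omega^\nu b^k\qquad(\pm t\ge0,\ \nu\ge0),\tag{7}$$
$$I_k^+(t)-I_k^-(t)=2\alpha^k\frac{(-t)^{\rho(k)+1}}{(\rho(k)+1)!}\,s+O(t^{\rho(k)+2}).\tag{8}$$

*Proof.* Choose $\Omega$ so large that $D\subset\{|s|<\Omega/2\}$, that $q_r$ has no root in $|s|\ge\Omega$, and that the numbers $b_i=\sup_{|s|\ge\Omega}|a_i|$ have sum less than $1$. For $|\omega|\ge\Omega$,
$$\log|q(j\omega;h)|=\log|q_r(j\omega)|-\operatorname{Re}\sum_kc_ka(j\omega)^ke^{-j\omega\langle k,h\rangle}.$$
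The range $|\omega|\le\Omega$ gives a root-free part of $\psi$. By conjugate symmetry, (6) follows with
$$I_k(t)=\frac1\pi\int_{|\omega|>\Omega}\frac{s}{s^2+\omega^2}\,a(j\omega)^ke^{-j\omega t}d\omega .$$

Close the contour to the right for $t\ge0$ and to the left for $t\le0$. This gives
$$I_k^\pm(t)=\frac1{\pi j}\int_{\mathcal C_\pm}\frac{s}{\zeta^2-s^2}\,a(\zeta)^ke^{-\zeta t}d\zeta,$$
where $\mathcal C_+$ and $\mathcal C_-$ are the right and left semicircles from $-j\Omega$ to $j\Omega$. The bound (7) follows. The difference $I_k^+-I_k^-$ is twice the coefficient of $\zeta^{-1}$ in the Laurent series of the integrand on $|\zeta|\ge\Omega$, which gives (8). ∎

Since $\sum_{|k|=N}c_kb^k=(\sum b_i)^N/N$, the series $\sum c_kb^k|k|^\nu$ converges for every $\nu$. This justifies the termwise limits below.

**Proposition 1.** *For any numerator and any $h^0$, let $D$ be a test set and $\mu=\mu(h^0)$. Then for $h,h'$ near $h^0$,*
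$$\|\psi(h)-\psi(h')\|_D+\|m(h)-m(h')\|_D\le C\varpi_\mu(|h-h'|).$$

*Proof.* Since $m=qe^{-\psi}$, it suffices to treat $\psi$. For $\mu=0$, use (6) and (7).

Let $\mu\ge1$, and remove a root-free part with a smooth cutoff. Fix a smooth $\chi\ge0$ supported in $(-1,1)$ with $\sum_{l\in\mathbb Z}\chi(\omega-l)=1$. Define the *windows*
$$f_l(\xi;h)=(1+|l|)^{-n}q(j(l+\xi);h).$$
Up to a term independent of $h$, the rest of (3) is $\sum_l\int\varphi_{l,s}\log|f_l|\,d\xi$. Here $\|\varphi_{l,s}\|_{C^2}\le C(1+|l|)^{-2}$ uniformly for $s\in D$.

The windows and limit functions at $h^0$ form a compact set $\mathcal F$ as in Lemma 2. For $h$ near $h^0$, all windows lie in the neighborhood where (5) holds. With $t=|h-h'|$, we have $\|f_l(h)-f_l(h')\|\le C(1+|l|)t$. The sum therefore changes by at most
$$C\sum_{l\ge1}l^{-2}\min(1,lt)^{1/\mu}\le C\varpi_\mu(t).\qquad∎$$

The main result of this section identifies the singularities when a term is dominant.

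**Proposition 2.** *In the setting of Lemma 3, let $U$ be a small open neighborhood of $h^0$.*

*(a) If $r=1$ or $r=v$, then $\psi$ is real analytic on $U$.*

*(b) For each $h\in U$ there is a linear map $L$ such that*
$$\psi(h+\delta)=\psi(h)+L\delta+\tau_h(\delta)\,s+o(|\delta|),\qquad \tau_h(\delta)=\sum_{\langle k,h\rangle=0,\ \rho(k)=0}c_k\alpha^k|\langle k,\delta\rangle| .\tag{9}$$
*The even function $\tau_h$ vanishes identically if and only if $h$ has no resonance of order zero.*

*(c) Let $1<r<v$, and let $\rho$ be the least order of a resonance of a point of $U$. Then $\rho$ is finite and $\psi\in C^{\rho,1}(U)$. Along some line, at some point of $U$, the two one-sided derivatives of order $\rho+1$ differ by $\beta s$ with $\beta\in\mathbb R\setminus\{0\}$.*

*Proof.* (a) All $\langle k,h\rangle$ have the same sign. By (7), a complex change of size $\varepsilon$ in each delay leaves the corresponding $I_k^\pm$ bounded by $Cb^ke^{2\Omega\varepsilon|k|}$. So (6) converges uniformly on a complex neighborhood.

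(b) By (8), $I_k$ is differentiable except at $t=0$ when $\rho(k)=0$. In that case it differs from a $C^1$ function by $-\alpha^k|t|s$. Dominated convergence gives (9).

Collecting the multiples of each primitive $k$, we get $\tau_h(\delta)=\sum\kappa_k|\langle k,\delta\rangle|$ with
$$\kappa_k=\frac1{|k|}\sum_{\nu\ge1}\frac{(\nu|k|)!}{(\nu k)!}\,\alpha^{\nu k}.\tag{10}$$
We claim that $\kappa_k\ne0$. The $\nu$-th term of the sum has modulus $\pi_\nu\lambda^\nu$, where
$$\lambda=\prod_{k_i>0}\big(|\alpha_i||k|/k_i\big)^{k_i},$$
and $\pi_\nu$ is the probability that $\nu|k|$ independent trials with outcome probabilities $k/|k|$ give the counts $\nu k$. The arithmetic-geometric mean inequality and dominance give $\lambda<1$. The count $\nu k$ is a most likely one, since $y=N$ maximizes $N^y/y!$. Convolution does not increase the largest atom of a distribution, so $\pi_{\nu+1}\le\pi_\nu$. The terms thus decrease strictly in modulus, and their signs are constant or alternating. This proves the claim.

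Distinct primitive $k$ define distinct hyperplanes $\langle k,\delta\rangle=0$. At a point lying on exactly one of them, the corresponding term has a corner and the sum of the others is differentiable. So $\tau_h\not\equiv0$ whenever the sum is nonempty.

(c) A point has a resonance whenever $(h_r-h_1)/(h_v-h_r)$ is rational, so $\rho$ is finite. By (7) and (8), $\psi\in C^{\rho,1}(U)$.

Choose a primitive $k$ of order $\rho$ whose hyperplane meets $U$. Choose $h\in U$ on this hyperplane and on no other resonance hyperplane, and a direction $\delta$ with $\langle k,\delta\rangle=1$. By dominated convergence, only the multiples of $k$ contribute to the jump of the derivative of order $\rho+1$. If $\rho=0$, the jump is $2\kappa_ks$. If $\rho\ge1$, the proper multiples have higher order, and the jump is $2(-1)^\rho c_k\alpha^ks$. ∎

Since $m=qe^{-\psi}$, the singular term in (9) multiplies the inner factor by $e^{-\tau_h(\delta)s}$. To first order, *leaving a resonance acts as a dead time $\tau_h(\delta)$*, which may have either sign.

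**Example 1.** Let $q=-2e^{-h_1s}+5e^{-h_2s}-2e^{-h_3s}$. The logarithmic series converges on the whole axis, and
$$\psi(s;h)=\log5-\sum_{k}c_k(2/5)^{|k|}e^{-s|k_3(h_3-h_2)-k_1(h_2-h_1)|}.\tag{11}$$
The outer factor has a corner exactly when $(h_3-h_2)/(h_2-h_1)$ is rational.

## 4. Smoothness of the Optimal H-Infinity Performance

A singularity of the factorization could be invisible to $\gamma_{opt}$. We show that on a dense open set $\gamma_{opt}$ is an analytic function of $m$ on which dead time has a strictly positive effect. This carries the singularities over for every denominator and all weights satisfying our assumptions.

### 4.1. The performance as a function of the inner factor

Let $\gamma_*(m)$ be the infimum of the cost over all $T\in mH^\infty$ with $1-T\in m_dH^\infty$. We call such $T$ *admissible*. The following lemma is a form of outer factor absorption [14].

**Lemma 4.** *If $q$ does not vanish at the zeros of $m_d$, then $\gamma_*\le\gamma_{opt}\le\max(\gamma_*,\gamma_{low})$.*

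*Proof.* A stabilizing controller gives an admissible $T$, which proves the first inequality.

Conversely, let $T$ be admissible with cost at most $\gamma$, where $\gamma\ge\gamma_{low}$. Let $\mathcal A$ be the algebra of $H^\infty$ functions continuous on the closed half-plane including $\infty$. The outer function $N=e^\psi/(s+1)^{n_d+1}$ belongs to $\mathcal A$. Its zero set $Z$ consists of $\infty$ and the imaginary roots of $q$, and is closed and countable.

We use two classical facts [17, Ch. 6]. By Fatou's theorem, some $f\in\mathcal A$ equals $1$ on $Z$ and has $|f|<1$ elsewhere. By the Beurling–Rudin theorem, $N\mathcal A$ is dense among the functions of $\mathcal A$ that vanish on $Z$.

As $\eta\downarrow0$, the function $(1-f)^\eta$ tends to $1$ uniformly outside each neighborhood of $Z$. Its values approach the interval $[0,1]$ uniformly everywhere. Since the pointwise cost is convex and $|W_1|\le\gamma$ on $Z$, the cost of $T(1-f)^\eta$ is at most $\gamma+o(1)$.

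Approximate $(1-f)^\eta$ uniformly by $Ng$ with $g\in\mathcal A$. The small interpolation errors of $TNg$ at the zeros of $m_d$ can be removed by adding $mNg_1/G$, with $g_1\in H^\infty$ rational and small. The resulting $T'$ is admissible, belongs to $mNH^\infty$, and has cost at most $\gamma+o(1)$. Averaging with $\overline{T'(\bar s)}$ makes it real. Then $K=T'/(P(1-T'))$ stabilizes $P$. ∎

**Proposition 3.** *The set $\mathcal O$ is open. Every $h^0\in\mathcal O$ has a test set $D$ and a Lipschitz function $\Gamma$, defined near $m(h^0)$ in $H^\infty(D)$, such that $\gamma_{opt}(h)=\Gamma(m(h))$ near $h^0$. On a dense open subset of $\mathcal O$, the function $\Gamma$ can be chosen real analytic, and*
$$\sigma(h):=\frac{d}{d\tau}\gamma_{opt}(h+\tau\mathbf 1)\Big|_{\tau=0}=\Gamma'(m)[-sm]>0 .\tag{12}$$

We call $h\in\mathcal O$ *regular* if it has these last two properties.

*Proof.* Let $m^0=m(h^0)$ and $\gamma^0=\gamma_{opt}(h^0)$. By Lemma 4, $\gamma^0=\gamma_*(m^0)$.

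*Step 1: an eigenvalue problem.* Let $Jf\in\mathbb C^\ell$ list the values and derivatives of $f$ at the zeros of $m_d$, according to multiplicity. In terms of $X=GT$, admissibility with finite cost means $X\in mH^\infty$ and $J(X-G)=0$. Define an operator $A_m$ on $H^2$ by
$$\langle A_mf,f\rangle=\|W_0f\|^2+\min\big\{\|mu-Rf\|^2:\ u\in H^2,\ J(mu-Gf)=0\big\}.\tag{13}$$

Nehari's theorem says that the distance from an $L^\infty$ function to $H^\infty$ is attained and equals the norm of its Hankel operator [18]. For $\gamma>\|W_0\|_\infty$, apply it to $\overline{mm_d}\,(X_0-R)/V_\gamma$. Here $X_0$ is one admissible function, and $V_\gamma$ is outer with $|V_\gamma|^2=\gamma^2-|W_0|^2$. By (2), cost at most $\gamma$ is attainable if and only if $A_m\le\gamma^2$. Hence $\gamma_*(m)^2=\|A_m\|$.

Let $\mathcal S(\gamma,m)$ be the self-adjoint operator on $H^2\oplus H^2\oplus\mathbb C^\ell$ whose quadratic form at $(f,u,z)$ is
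$$\|mu-Rf\|^2+\|W_0f\|^2-\gamma^2\|f\|^2+2\operatorname{Re}\langle J(mu-Gf),z\rangle.\tag{14}$$
Its $(u,z)$ block is invertible, because $u\mapsto J(mu)$ is onto. The Schur complement is $A_m-\gamma^2$. So $\mathcal S$ is invertible exactly when $A_m-\gamma^2$ is, and $(f,u,z)\mapsto f$ identifies their kernels.

*Step 2: removing the high-frequency values of $m$.* Fix $\gamma_1>\gamma_{low}(h^0)$, let $\gamma$ be near $\gamma_1$, and put $E=W_1W_1^\sim-\gamma^2$. Let $D$ consist of small disjoint discs centered at the zeros of $m_d$ and at the closed right half-plane zeros of $E$ for $\gamma=\gamma_1$. By Definition 2, $D$ is a test set and $E(\infty)\ne0$.

For $m=m(h)$ with $h$ near $h^0$, decompose
$$\frac{mR^\sim}{E}=\frac mG\Big(1+\frac{\gamma^2}E\Big)=F+Y,$$
where $Y$ is the sum of the principal parts at the poles in $D$. Then $F\in H^\infty$. This is the decomposition that produces FIR blocks in [4, 15, 16].

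The invertible substitution $f=f_1+Fu$ turns $\mathcal S$ into a congruent operator $\mathcal T(\gamma,m)$. Since $|m|=1$ on the axis, the integrand of the first three terms of (14) becomes
$$E|f_1-Yu|^2+\big(1-|R|^2/E\big)|u|^2.\tag{15}$$
Its matrix $\Pi$ is rational. It is bounded because $F$ is, and $\det\Pi=|W_0|^2-\gamma^2$ is bounded away from zero. A Toeplitz operator whose symbol is continuous and invertible on the extended axis is Fredholm [18]. So $\mathcal T$ is Fredholm.

Let $D'$ consist of the concentric discs of half the radius. By Cauchy's formula, $F$ on $D'$ and $Y$ off $D'$ are bounded linear functions of $m\in H^\infty(D)$, analytic in $\gamma$. For arbitrary $m\in H^\infty(D)$, define $\Pi$ on the part of the axis in $D'$ by substitution in (14), and elsewhere by (15). The term containing $J$ uses only values in $D'$. This extends $\mathcal T$ to a real analytic family of self-adjoint operators near $(\gamma_1,m^0)$ in $\mathbb R\times H^\infty(D)$.

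*Step 3: the largest eigenvalue.* The function $\gamma_*(m(h))$ is bounded near $h^0$, as one sees by taking for $X$ the product of $m(h)$ and a rational interpolant. For each $\gamma_1>\gamma^0$, the operator $\mathcal T(\gamma_1,m^0)$ is invertible. By Step 2 and Proposition 1, invertibility persists for $(\gamma,h)$ near $(\gamma_1,h^0)$. Compactness gives $\limsup_{h\to h^0}\gamma_*(m(h))\le\gamma^0$.

Now take $\gamma_1=\gamma^0$. The kernel of $\mathcal T(\gamma^0,m^0)$ is nonzero and finite dimensional. The Schur complement of $\mathcal T$ onto this kernel is an analytic Hermitian matrix $M(\gamma,m)$ that vanishes at $(\gamma^0,m^0)$. At that point $\partial_\gamma M$ has the quadratic form $-2\gamma^0\|f\|^2$, because derivatives of the substitution contribute nothing on the kernel. This form is negative definite.

The largest eigenvalue of $M(\cdot,m)$ therefore has a unique zero $\Gamma(m)$ near $\gamma^0$, and $\Gamma$ is Lipschitz. Above this zero $M$ is invertible. Hence $\gamma_*(m(h))=\Gamma(m(h))$ near $h^0$. Lemma 4 and the upper semicontinuity of $\gamma_{low}$ show that $\mathcal O$ is open and that $\gamma_{opt}=\Gamma(m)$ near $h^0$.

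The multiplicity of the largest eigenvalue of $A_{m(h)}$ is at most the size of $M$, so it is upper semicontinuous. Being a positive integer, it is locally constant on a dense open subset of $\mathcal O$. If $h^0$ belongs to this subset, then $M(\gamma_{opt}(h),m(h))=0$ nearby. We may then define $\Gamma$ by $\operatorname{tr}M=0$, and it is analytic by the implicit function theorem.

*Step 4: dead time has a positive price.* On this dense open set, $\sigma$ is continuous. It is nonnegative because adding dead time shrinks the admissible set. Suppose it vanishes on an open set. Then $\gamma_*(m)=\gamma_*(e^{-\tau s}m)=\gamma$ for some $\tau>0$ and some $m=m(h)$ with $h\in\mathcal O$.

Let $X$ be optimal for $e^{-\tau s}m$, and let $(f,u,z)$ be a nonzero vector in the kernel of $\mathcal S(\gamma,m)$. Then $f\ne0$, and $u$ is the unique minimizer in (13). The function $Xf/m$ satisfies the constraint in (13), and
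$$\|Xf-Rf\|^2+\|W_0f\|^2\le\gamma^2\|f\|^2=\langle A_mf,f\rangle .$$
So equality holds, and $u=Xf/m\in e^{-\tau s}H^2$.

On the other hand, $u$ is rational. The kernel equation for $\mathcal T$ says that $\Pi\,(f_1,u)^T$ is a rational vector plus a vector orthogonal to $H^2\oplus H^2$. Since $\Pi^{-1}$ is bounded and rational, $u$ is orthogonal to $BH^2$ for some finite Blaschke product $B$.

A rational function in $e^{-\tau s}H^2$ is zero. Thus $u=0$ and $X=0$. It follows that $|W_1|\le\gamma$ and $\|W_1f\|=\gamma\|f\|$. Hence $|W_1|=\gamma$ on the axis, contrary to $\gamma>|W_1(\infty)|$. ∎

Propositions 1 and 3 give the following bound, also for borderline numerators.

**Corollary 1.** *Near each $h^0\in\mathcal O$,*
$$|\gamma_{opt}(h)-\gamma_{opt}(h')|\le C\varpi_{\mu(h^0)}(|h-h'|).$$

### 4.2. Numerators with a dominant term

Let $\mathcal O_*$ be the set of regular $h$ for which $q$ has no imaginary root. With a dominant term, imaginary roots lie in a fixed bounded interval. So $\mathcal O_*$ is open and dense in $\mathcal O$ by Lemma 1.

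**Proposition 4.** *Let the term $r$ be dominant.*

*(a) If $r=1$ or $r=v$, then $\gamma_{opt}$ is real analytic on $\mathcal O_*$.*

*(b) For each $h\in\mathcal O_*$ there is a vector $g$ such that*
$$\gamma_{opt}(h+\delta)=\gamma_{opt}(h)+g\cdot\delta+\sigma(h)\tau_h(\delta)+o(|\delta|).\tag{16}$$
*Thus $\gamma_{opt}$ is differentiable at $h$ if and only if $h$ has no resonance of order zero. In particular, it is differentiable if the $h_i$ are rationally independent. If $p_ip_l\ne0$ for some $i<r<l$, it has a corner at every commensurate $h\in\mathcal O_*$.*

*(c) Let $1<r<v$, let $U\subset\mathcal O_*$ be nonempty and open, and let $\rho<\infty$ be the least order of a resonance in $U$. Then $\gamma_{opt}$ is $C^{\rho,1}$ but not $C^{\rho+1}$ on $U$.*

*Proof.* Locally $\gamma_{opt}=\Gamma(q(h)e^{-\psi(h)})$ with $\Gamma$ analytic. By (12), the derivative of this expression with respect to $\psi$ in the direction $s$ is $\sigma>0$. Proposition 2 now gives (a), formula (16) and the criterion. If $h$ is commensurate and $p_ip_l\neq0$, there is a resonance supported on $\{i,l\}$, and it has order zero.

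For (c), the case $\rho=0$ follows from (b) and Corollary 1. For $\rho\ge1$, differentiate $\rho$ times along the line of Proposition 2(c). Every term of the chain rule is $C^1$, except the one containing the $\rho$-th derivative of $\psi$. The next derivative therefore jumps by $\beta\sigma\ne0$. ∎

### 4.3. Numerators without a dominant term

Here the series (6) is unavailable, and roots cross the axis at arbitrarily high frequencies. Each crossing creates a corner. We must show that the other frequencies cannot cancel it.

Let $v\ge3$ and let $U\subset\mathcal O$ be nonempty and open. Shrink $U$ so that one test set $D$ and one analytic $\Gamma$ serve throughout, with $\Gamma'$ bounded and $\sigma\ge c$. For $h\in U$, $m=m(h)$ and large $\omega$, put
$$w(\omega)=\Gamma'(m)\Big[-\frac2\pi\,\frac{sm}{s^2+\omega^2}\Big]=\frac{2\sigma(h)}{\pi\omega^2}+O(\omega^{-4}).$$
This is a convergent series in $\omega^{-2}$. Choose an integer $\Omega\ge4$ such that $D\subset\{|s|<\Omega/2\}$, $w>0$ for $\omega\ge\Omega-1$, and no $q_i$ vanishes in $|s|\ge\Omega$. By Lemma 1, shrink $U$ again so that $q$ has no root in $[-j\Omega,j\Omega]$. We call such a set *prepared*.

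Fix $h\in U$ and a coordinate vector $\mathbf e$. For $t>0$ write
$$\Delta_tg=g(h+t\mathbf e)+g(h-t\mathbf e)-2g(h).$$
The frequencies below $\Omega$ give a root-free part, so Taylor's formula yields
$$\Delta_t\gamma_{opt}=\sum_{l\ge\Omega}\Delta_t\Lambda_l+O\Big(t^2+\max_\pm\|\psi(h\pm t\mathbf e)-\psi(h)\|_D^2\Big).\tag{17}$$
Here $\Lambda_l(h')=\int\varphi_l\log|f_l(\cdot;h')|\,d\xi$, with $\varphi_l(\xi)=\chi(\xi)w(l+\xi)\ge0$ and $\|\varphi_l\|_{C^2}\le Cl^{-2}$.

**Lemma 5.** *Suppose the windows at $h$ and their limit points have only simple zeros in $[-1,1]$. For a real zero $\omega$ of $q(j\omega;h)$, let $\dot\omega$ be its derivative in the direction $\mathbf e$. For every sufficiently small $\eta>0$, as $t\downarrow0$,*
$$\Delta_t\gamma_{opt}\ge2\pi t\sum_{0<\omega\le\eta/t-1}w(\omega)|\operatorname{Im}\dot\omega|-C\eta t+\sum_{l>\eta/t}\Delta_t\Lambda_l+o(t).\tag{18}$$
*The first sum runs over the real zeros, $C$ is independent of $\eta$, and the last sum is $O(t/\eta)$.*

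*Proof.* For $lt\le\eta$, the perturbed windows stay close to a compact family with simple zeros, so (5) applies with $\mu=1$. For $lt>\eta$, (5) with $\mu=\max(1,\mu(h))$ bounds each change by $Cl^{-2}$. As in Proposition 1, $\psi$ changes by $O(t\log(1/t))$. So the remainder in (17) is $o(t)$, and the tail is $O(t/\eta)$.

For $lt\le\eta$, apply (4) on a finite cover of the compact family. Along the line, each zero $z_\nu$ has first and second derivatives $O(l)$ and $O(l^2)$. The terms with $V$ and $\Lambda_0$ thus have second differences $O(t^2)$, uniformly in $l$.

Each remaining term is $\pi|g|$, where $g=\varphi_l(\operatorname{Re}z_\nu)\operatorname{Im}z_\nu$ satisfies $|g''|\le C$. Its second difference is at least $-Ct^2$. If the unperturbed zero is real, it is at least $2\pi t\varphi_l(z_\nu)|\operatorname{Im}\dot z_\nu|-Ct^2$. Summing over $l\le\eta/t$ gives (18). ∎

**Proposition 5.** *If the numerator is balanced, the points at which $\gamma_{opt}$ is not differentiable are dense in $\mathcal O$.*

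*Proof.* At least three $p_i$ are nonzero. Let $U$ be prepared, and fix an index $i_0$ with $p=p_{i_0}\ne0$. We vary $x=h_{i_0}$.

*Step 1: a two-parameter slice.* Since the numerator is balanced, the function
$$g(\theta)=\Big|\sum_{i\ne i_0}p_ie^{-j\theta_i}\Big|^2-p^2$$
takes both signs on its torus. At a critical zero of $g$, all nonzero summands are collinear. With two nonzero summands, this happens only at the extreme values of $g$, which are not zero. With more, it happens on a set of codimension at least two, which cannot separate the torus. So $g$ has a noncritical zero $\theta^*$.

Choose $h\in U$ such that $\hat h=(h_i)_{i\ne i_0}$ is rationally independent and $\nabla g(\theta^*)\cdot\hat h\ne0$. The line $\omega\hat h$ is dense in the torus, so $g(\omega\hat h)$ has a simple zero. This persists under small changes of $\hat h$. We may thus take $h_i=yn_i$ for $i\ne i_0$, with positive integers $n_i$. On the slice with parameters $(x,y)$,
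$$\frac{q(j\omega;h)}{(j\omega)^n}=A(\omega,y\omega)+B(\omega)e^{-jx\omega}.$$
The functions $A(\omega,\vartheta)$ and $B(\omega)$ are analytic in $1/\omega$, with limits $A_\infty(\vartheta)=\sum_{i\ne i_0}p_ie^{-jn_i\vartheta}$ and $p$. The function $|A_\infty|^2-p^2$ has a simple zero $\vartheta^0$.

The function $A_\infty(\vartheta_1)+pe^{-j\vartheta_2}$ has finitely many zeros on the two-torus. Hence, apart from finitely many ratios $x/y$, the limit points of the windows have only simple real zeros. Near a point with a nonexceptional ratio, Hurwitz's theorem shows that all imaginary roots above some frequency $\Omega_1$ are simple.

For fixed $y$, roots with frequency in $[\Omega,\Omega_1]$ require $|A|=|B|$. This holds at finitely many frequencies, and each of them gives a discrete set of $x$. So there is an open rectangle $\mathcal R$ in the slice, contained in $U$, on which Lemma 5 applies.

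*Step 2: a crossing curve.* The implicit function theorem gives real functions $\vartheta_1(\omega)\to\vartheta^0$ and $\vartheta_2(\omega)$, analytic in $1/\omega$, such that $A(\omega,\vartheta_1)+B(\omega)e^{-j\vartheta_2}=0$. For integers $k_1,k_2$, the parameters
$$y=\frac{\vartheta_1(\omega)+2\pi k_1}{\omega},\qquad x=\frac{\vartheta_2(\omega)+2\pi k_2}{\omega}\tag{19}$$
give a root at $j\omega$. Take $\omega_0$ large, and choose $k_1,k_2$ so that this curve lies in $\mathcal R$ for $\omega$ near $\omega_0$.

At large zeros of the form (19), implicit differentiation with respect to $x$ gives
$$\dot\omega=\frac{-j\omega}{yA_\infty'(\vartheta^0)/A_\infty(\vartheta^0)+jx+o(1)}.$$
The real part of the denominator stays away from zero, because $\vartheta^0$ is a simple zero. Hence
$$w(\omega)|\operatorname{Im}\dot\omega|\ge c/\omega.\tag{20}$$

*Step 3: the ratio $x/y$ is irrational at some point of the curve.* Fix such a point and fix $\eta$. We show that the tail in (18) is $o(t)$. By (5), the function
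$$\mathcal L(\vartheta_1,\vartheta_2)=\frac{2\sigma}\pi\int\chi(\xi)\log\big|A_\infty(\vartheta_1+y\xi)+pe^{-j(\vartheta_2+x\xi)}\big|\,d\xi$$
is continuous, and the tail equals
$$\sum_{l>\eta/t}l^{-2}\big[\mathcal L(ly,lx+lt)+\mathcal L(ly,lx-lt)-2\mathcal L(ly,lx)\big]+o(t).$$

By Fejér's theorem it suffices to treat each character $e^{j(a\vartheta_1+b\vartheta_2)}$ that occurs in $\mathcal L$. For $b=0$ the bracket vanishes. For $b\ne0$ we have $ay+bx\ne0$. The coefficient of the character contains the factor $\int\chi(\xi)e^{j(ay+bx)\xi}d\xi$. This factor vanishes when $ay+bx$ is a nonzero multiple of $2\pi$, since the translates of $\chi$ sum to $1$. In all other cases, summation by parts bounds the contribution by $O(t^2)$.

So the tail is $o(t)$. Letting $\eta\downarrow0$ in (18) and using the root (19), we get $\liminf_{t\downarrow0}\Delta_t\gamma_{opt}/t>0$. This rules out differentiability.

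*Step 4: the ratio $x/y$ is rational along the whole curve.* By continuity it is a constant $b/a$, with positive integers $a,b$. Then $a(\vartheta_2+2\pi k_2)=b(\vartheta_1+2\pi k_1)$ near $\omega_0$, and by analyticity for all large $\omega$.

Fix $(x,y)$ on the curve. For each large integer $\nu$, the equation $y\omega=\vartheta_1(\omega)+2\pi(k_1+\nu a)$ has a solution $\omega_\nu=2\pi\nu a/y+O(1)$. It also satisfies $x\omega_\nu=\vartheta_2(\omega_\nu)+2\pi(k_2+\nu b)$. Thus every $j\omega_\nu$ is a root obeying (20). Now (18) gives $\Delta_t\gamma_{opt}\ge ct\log(1/t)$ for small $t$, which again rules out differentiability. ∎

Propositions 4 and 5 answer the question of the Introduction.

**Corollary 2.** *Suppose the numerator is not borderline and $\mathcal O\ne\emptyset$. The following are equivalent.*

1. *$\gamma_{opt}$ is $C^\infty$ on some nonempty open subset of $\mathcal O$.*
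2. *$\gamma_{opt}$ is real analytic on a dense open subset of $\mathcal O$.*
3. *The first or the last term is dominant.*

### 4.4. Sharpness of the modulus of continuity

For $\mu=0$, Proposition 4 shows that Lipschitz continuity cannot be improved to differentiability. The other moduli in Corollary 1 are attained as well, at dense sets of delays.

**Proposition 6.** *For each $\mu\ge1$ there are a numerator with $2\mu+1$ constant coefficients and a nonempty open set $U_\mu$ on which $\mu(h)=\mu$, with the following property. For every denominator and all weights satisfying Assumptions 1 and 3, the points $h$ at which*
$$\liminf_{t\downarrow0}\Delta_t\gamma_{opt}/\varpi_\mu(t)>0$$
*in some coordinate direction are dense in $U_\mu\cap\mathcal O$. This intersection is nonempty if the plant is unstable.*

*Proof.* For $\mu=1$, take $q=e^{-h_1s}+e^{-h_2s}+e^{-h_3s}$ and all delays. A double zero of a limit function would give $\sum\zeta_i=\sum h_i\zeta_i=0$. This makes the $\zeta_i$ collinear, which is impossible since $\pm1\pm1\pm1\ne0$. So $\mu(h)=1$.

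Put $y=h_2-h_1$ and $x=h_3-h_1$. Every prepared set contains a point with $y/x=a/b$, where $a\equiv1$ and $b\equiv2\pmod 3$. The frequencies $\omega_\nu=2\pi a(\nu+1/3)/y$ are then zeros. In the direction of $h_3$, they move with $\dot\omega_\nu=-\omega_\nu/(x+ye^{2\pi j/3})$. Lemma 5 gives $\Delta_t\gamma_{opt}\ge ct\log(1/t)$.

For $\mu\ge2$, let $v=2\mu+1$ and $N_i(h)=\prod_{l\ne i}(h_i-h_l)$. Fix any $h^0$ and take
$$q_i=p_i=\big(1+(h_i^0)^2\big)^{\mu/2}/|N_i(h^0)|.$$
Let $H_h$ be the polynomial of degree at most $2\mu$ with $H_h(h_i)=p_i^2N_i(h)^2$. Let $U_\mu$ be the set where $H_h$ has degree $2\mu$ and is positive on $\mathbb R$. This set is open, and it contains $h^0$ because $H_{h^0}(x)=(1+x^2)^\mu$.

The equations $\sum_iw_ih_i^\nu=0$ for $0\le\nu<M$ hold exactly when $w_i=Q(h_i)/N_i(h)$ for a polynomial $Q$ of degree at most $2\mu-M$. If $M\ge\mu$, the conditions $|w_i|=p_i$ mean that $|Q|^2=H_h$ on $\mathbb R$. On $U_\mu$ this is impossible for $M>\mu$. For $M=\mu$ it is solved by the factor of $H_h$ with roots in the upper half-plane, which depends continuously on $h$. Since $q(j\xi;h)$ is itself a limit function, $\mu(h)=\mu$.

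On a closed ball in a prepared subset of $U_\mu\cap\mathcal O$, write these solutions as $w_i=p_ie^{-j\theta_i(h)}$ with $\theta$ continuous. For large $\omega_0$ and a suitable $k\in\mathbb Z^v$, the map $h\mapsto(\theta(h)+2\pi k)/\omega_0$ sends the ball into itself. By Brouwer's theorem it has a fixed point. There $q$ has a root of multiplicity $\mu$ at $j\omega_0$.

Apply (17) at this point in the direction of $h_1$. The remainder is $O(t^{2/\mu})$. By (5), the terms with $l>L$ contribute at most $CL^{-1+1/\mu}t^{1/\mu}$ in modulus.

For each $l\le L$, use (4) with $f_0=f_l(\cdot;h)$. The sum of the zeros in each cluster moves by $O(t)$, and each zero moves by $O(t^{1/\mu})$. So the terms with $V$ and $\Lambda_0$ change by $O(t^{2/\mu})$. The first sum in (4) is nonnegative and vanishes at $t=0$.

Finally, the zero $\omega_0$ splits into the points $\omega_0+(\pm\beta t)^{1/\mu}(1+o(1))$, with $\beta\ne0$ and all branches of the root. For at least one sign, some branch is not real. This contributes at least $ct^{1/\mu}$, with $c$ independent of $L$. Taking $L$ large proves the lower bound.

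In both cases $U_\mu$ is invariant under adding a common delay. The last assertion follows from the remark after Definition 2. ∎

## 5. Numerical Examples

The numerators of the plants $P_1$ and $P_2$ in [4] have a dominant first term, and that of $P_3$ has a dominant last term. They fall under Proposition 4(a). Corners already occur for the plant
$$P(s)=\frac{-2e^{-s}+5e^{-2s}-2e^{-(2+x)s}}{s-a},\qquad a=\log\tfrac43,\quad x>0,$$
with $W_1=0$ and $W_2=1$.

Here $\gamma_{low}=0$. By Lemma 4 and the maximum principle, $\gamma_{opt}=1/|m(a)|$. Every $x$ gives a point of $\mathcal O_*$, with $\sigma=a\gamma_{opt}$. By Proposition 4, $\gamma_{opt}(x)$ is locally Lipschitz, is differentiable at every irrational $x$, and has a corner at every rational $x$.

At $x=k_1/k_3$ in lowest terms, a detuning $\delta$ acts as the dead time $k_3\kappa_k|\delta|$. The slope therefore jumps upward by $2a\gamma_{opt}k_3\kappa_k$. Formula (10) gives the following values.

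| $x$ | $1/2$ | $2/3$ | $1$ | $3/2$ | $2$ |
|---|---|---|---|---|---|
| $k_3\kappa_k$ | $0.193$ | $0.079$ | $1/3$ | $0.053$ | $0.096$ |

At $x=1$ the outer factor is $(2-e^{-s})^2$, and $\gamma_{opt}=10/3$. Termwise differentiation of (11) gives the one-sided slopes
$$\gamma_{opt}'(1^-)=-\tfrac{46}9a\approx-1.470,\qquad \gamma_{opt}'(1^+)=-\tfrac{26}9a\approx-0.831 .$$

Lowering the degree of a term weakens the singularities but does not remove them. For
$$q=-2se^{-h_1s}+(5s+1)e^{-h_2s}-2e^{-h_3s}$$
the order of a resonance is $k_3$. On a nonempty open subset of $\mathcal O_*$, let $\rho$ be the least denominator of a rational value of $(h_3-h_2)/(h_2-h_1)$. There $\gamma_{opt}$ is $C^{\rho,1}$ but not $C^{\rho+1}$.

## 6. Concluding remarks

Under Assumptions 1–3 and on the set $\mathcal O$, we found sharp moduli of continuity for $\gamma_{opt}$ in the numerator delays. Outside the borderline case, we showed that it is smooth on some open set only when the first or the last term is dominant.

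Rounding the delays to commensurate values is therefore justified for computing the value of $\gamma_{opt}$, with the error bound of Corollary 1. It can be misleading for computing sensitivities. Under the last condition of Proposition 4(b), every rounded point in $\mathcal O_*$ is a corner.

We have not classified smoothness for borderline numerators. Nor have we treated delays tied together by linear relations, varying denominator delays, or the region $\gamma_{opt}\le\gamma_{low}$. For balanced numerators, the exact set of points of differentiability remains open.
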